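# I Would If I Had Room: Limits of Granting and Revoking Actions in Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

ATL with Dynamic Actions (ATL-D), due to Galimullin, Grosinger and Mittelmann, describes what agents could achieve after actions are granted or revoked. Its updates overwrite information on which later updates may need to depend. We determine what this costs in expressivity, for systems with $m$ agents and $q\ge2$ actions. First, no formula of ATL-D, or of its epistemic extension, says over all models that a goal would be reachable if two agents exchanged their available actions. We classify all state-by-state reassignments of actions for which the analogous statement is expressible. Second, we give the logic working memory in the form of *bystanders*, extra agents with no influence on transitions. Under perfect information, sufficiently many bystanders yield exactly the power of ATL-D with atoms for the initial availability. The least sufficient number is $\gamma_q m+O(\log m)$, where $\gamma_q=2\log(2^q-1)/\log(3^q-2^q)-1$. For each $m$ and all sufficiently large $q$, it is exactly $\lceil(\log_34-1)m\rceil$.

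## 1 Introduction

Before reconfiguring a team of autonomous agents, one would like to know what the team will be able to do afterwards. Often the new configuration is described in terms of the old one. Consider a variation on the scenario of Galimullin, Grosinger and Mittelmann (2026):

> Two robots look after Bob. Each carries its own toolkit, and what a toolkit lets a robot do varies from room to room. One day the robots find that they cannot bring Bob his oxygen tank. Before asking for new tools, they consider a cheaper option. Would they succeed if they *exchanged* their toolkits?

Alternating-time Temporal Logic (ATL) (Alur, Henzinger and Kupferman 2002) describes strategic ability in a fixed system. Galimullin, Grosinger and Mittelmann (2026) extend it to ATL-D, whose operators grant or revoke actions in all states satisfying a precondition, and to an epistemic variant, ATEL-D. They show that each kind of update adds expressivity, and that model checking ATL-D remains in P.

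Preconditions are arbitrary formulas and updates can be chained, so one might expect ATL-D to handle any change of availability that it can describe. However, a single update can only add actions or only remove them. The next update sees the result and has no record of what came before. The availability function is therefore both the input of a computation and its only workspace.

**Contribution.** In Section 2 we consider reachability after a function $f$ has been applied to the available actions at each state. Unless there is just one agent with two actions, this is expressible in ATL-D exactly when $f$ is the identity or identifies two distinct assignments of actions, one contained in the other (Theorem 1). The robots' question is thus inexpressible, even in ATEL-D.

In Section 3 we measure the missing workspace under perfect information. Adding bystanders increases expressivity up to a ceiling, which is ATL-D with atoms for the initial availability. This stronger logic still has P-complete model checking (Theorem 2). One bystander per agent reaches the ceiling, by keeping a backup copy. Our main result is that, for $m$ agents and $q\ge2$ actions, $\gamma_qm$ bystanders are necessary and $\gamma_qm+O(\log m)$ suffice (Theorem 3). Here $\gamma_2\approx0.365$, and $\gamma_q$ tends to $\log_34-1\approx0.262$. Both bounds come from viewing a single update as a rewrite of a write-once memory. The lower bounds hold for formulas of any size and nesting depth. Section 4 discusses related work.

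## 2 Reassigning Actions in ATL-D

### 2.1 Syntax and Semantics

Throughout, $Ag$ is a set of $m\ge1$ agents and $Ac$ is a set of $q\ge2$ actions. Let $Q$ be the set of non-empty subsets of $Ac$, and let $J=Ac^{Ag}$ be the set of joint actions.

A *repertoire* is an element $c=(c_a)_{a\in Ag}$ of $C=Q^{Ag}$. Repertoires are ordered by componentwise inclusion $\le$, and $\mathbf 1$ denotes the greatest one. The joint actions enabled by $c$ form the set $\mathrm{box}(c)=\prod_a c_a$, which determines $c$.

The first two definitions restate the logic of Galimullin, Grosinger and Mittelmann (2026) in this notation.

**Definition 1 (ATL-D).** For propositions $p$, agents $a$, coalitions $A$ and actions $\alpha$, the grammar is

$$
\begin{aligned}
\varphi::={}&p\mid has(a,\alpha)\mid\neg\varphi\mid\varphi\vee\varphi\mid[\pi]^+\varphi\mid[\pi]^-\varphi\mid{}\\
&\langle\!\langle A\rangle\!\rangle\mathbf X\varphi\mid\langle\!\langle A\rangle\!\rangle\varphi\,\mathbf U\,\varphi\mid\langle\!\langle A\rangle\!\rangle\varphi\,\mathbf R\,\varphi,\\
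\pi::={}&\varphi:\alpha\to A\mid\pi,\pi.
\end{aligned}
$$

Formulas beginning with $\langle\!\langle A\rangle\!\rangle$ are called *strategic*. We write $\langle\!\langle A\rangle\!\rangle\mathbf F\varphi$ for $\langle\!\langle A\rangle\!\rangle\top\,\mathbf U\,\varphi$.

**Definition 2 (Models and semantics).** A *model* $\mathcal G=(V,\ell,d,o)$ has a finite set of states $V$, a labelling $\ell$ of states by sets of propositions, an availability function $d:V\to C$, and a total transition function $o:V\times J\to V$.

The atom $has(a,\alpha)$ holds at $v$ if $\alpha\in d(v)_a$. Strategic formulas have their usual ATL meaning, with every agent restricted to available actions.

An item $\varphi:\alpha\to A$ selects $\alpha$ for each agent of $A$ at each state where $\varphi$ holds before the update. The update $[\pi]^+$ adds all selected actions. The update $[\pi]^-$ removes them, except that an agent who would lose all her actions at a state keeps them all there. The formula $[\pi]^\pm\psi$ holds at $v$ if $\psi$ holds at $v$ in the updated model.

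For a sequence $\sigma$ of updates, $\mathcal G^\sigma$ is the resulting model and $[\sigma]\psi$ is the corresponding formula. Let $is_c$ be the conjunction of $has$-literals saying that the current repertoire is $c$. We use three elementary facts.

**(F1) Unfolding.** As in ATL, $\xi=\langle\!\langle A\rangle\!\rangle\varphi\,\mathbf U\,\psi$ is equivalent to $\psi\vee(\varphi\wedge\langle\!\langle A\rangle\!\rangle\mathbf X\xi)$. Likewise, $\xi=\langle\!\langle A\rangle\!\rangle\varphi\,\mathbf R\,\psi$ is equivalent to $\psi\wedge(\varphi\vee\langle\!\langle A\rangle\!\rangle\mathbf X\xi)$.

**(F2) Locality.** Suppose a set of states is closed under all transitions, enabled or not. Restricting the model to this set changes neither the truth of formulas nor the effect of updates on it. This follows by induction on formulas.

**(F3) Raising and lowering.** Let the formulas $\theta_i$ be mutually exclusive in a model, and let $c_i\in C$. If $d(v)\le c_i$ at every $\theta_i$-state, then one granting update *raises* the $\theta_i$-states to repertoire $c_i$, for all $i$ at once. Its items are $\theta_i:\alpha\to\{a\}$ for $\alpha\in(c_i)_a$. If instead $d(v)\ge c_i$ at every $\theta_i$-state, then one removing update *lowers* them to $c_i$, using the items with $\alpha\notin(c_i)_a$. Other states are unaffected. An update with no items is omitted.

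**Definition 3 (Bystanders and expressibility).** The model $\mathcal G_{+s}$ is obtained from $\mathcal G$ by adding $s$ agents, called *bystanders*. They initially have every action at every state, and the transition function ignores their choices.

A *property* is a class of pairs $(\mathcal G,v)$, with $\mathcal G$ a model over $Ag$. It is *expressible with $s$ bystanders* if some ATL-D formula $\chi$ over the $m+s$ agents satisfies $\mathcal G_{+s},v\models\chi$ for exactly the pairs in the class. The case $s=0$ is expressibility in ATL-D.

A formula may test and update the actions of bystanders, so they serve as memory. All the notation above also applies to the enlarged set of agents.

**Definition 4 (Rules and reassignments).** A *rule* is a function $h:C\times C^J\to C$. The model $\mathcal G^h$ is obtained by simultaneously giving each state $v$ the repertoire

$$h\big(d(v),(d(o(v,j)))_{j\in J}\big).$$

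The property $\mathrm{Reach}_h$ holds of $(\mathcal G,v)$ if $\mathcal G^h,v\models\langle\!\langle Ag\rangle\!\rangle\mathbf Fp$.

A *reassignment* is a function $f:C\to C$, regarded as a rule that uses only its first argument. It is *realisable* if there is an update sequence $\sigma$ with $\mathcal G^\sigma=\mathcal G^f$ for all $\mathcal G$.

**Example 1 (Toolkits).** Let $m=2$, and let $p$ mean that Bob has his tank. The robots are asking whether $\mathrm{Reach}_f$ holds for $f(c_1,c_2)=(c_2,c_1)$.

A natural attempt is to grant each robot the actions of the other and then revoke the surplus. But the grant sends both $(\{\mathit{left}\},\{\mathit{right}\})$ and $(\{\mathit{right}\},\{\mathit{left}\})$ to the same repertoire, so the surplus can no longer be identified.

### 2.2 Expressivity

The failure of one attempt does not establish inexpressibility. A formula could try many update sequences, store information in neighbouring states, and combine the answers with further temporal operators. We show that none of this helps.

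Call a reassignment $f$ *upward* if always $f(c)\ge c$, and *downward* if always $f(c)\le c$. Let $\mathcal M$ be the set of compositions of upward and downward reassignments. Call $f$ *collapsing* if $f(x)=f(y)$ for some $x<y$.

**Theorem 1.** *Let $m\ge1$ and $q\ge2$. For a reassignment $f$, the following are equivalent:*

1. *$\mathrm{Reach}_f$ is expressible in ATL-D;*
2. *$f$ is realisable;*
3. *$f\in\mathcal M$.*

*If $(m,q)\neq(1,2)$, these conditions hold exactly when $f$ is the identity or is collapsing.*

We begin with the combinatorial part.

**Lemma 1.** *Every member of $\mathcal M$ other than the identity is collapsing. If $(m,q)\ne(1,2)$, every collapsing reassignment belongs to $\mathcal M$.*

*Proof.* Let $f\in\mathcal M$ differ from the identity, and let $g$ be the first non-identity factor applied in a decomposition of $f$. If $g$ is upward, choose $x$ maximal among the repertoires it moves. Then $g$ fixes $y=g(x)>x$, so $f(x)=f(y)$. The downward case is dual.

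For the second claim, put one token on each repertoire. For comparable $x,y$, the *move* $x\to y$ transfers all tokens on $x$ to $y$. Each move is an upward or downward reassignment. We must bring the token that starts on $c$ to $f(c)$, for every $c$.

The comparability graph on $C'=C\setminus\{\mathbf 1\}$ is connected. Indeed, each element of $C'$ lies below a repertoire lacking exactly one agent–action pair. Two such repertoires have a common lower bound, unless $q=2$ and they lack different actions of the same agent. In that case $m\ge2$, and we connect them through a repertoire lacking one action of another agent.

Suppose that $\mathbf 1$ is vacant. For comparable $x,y\in C'$, the moves $x\to\mathbf 1$, $y\to x$, $\mathbf 1\to y$ exchange the piles on $x$ and $y$. By connectivity, we can apply any permutation of $C'$. We can also merge any two piles, using $x\to\mathbf 1$ and $\mathbf 1\to y$. All these operations leave $\mathbf 1$ vacant.

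Now take $x<y$ with $f(x)=f(y)$, and start with $x\to y$ and $\mathbf 1\to x$. This vacates $\mathbf 1$ and merges only the tokens of $x$ and $y$. Next merge all piles with the same destination. If $\mathbf 1$ is not a destination, a permutation of $C'$ finishes the task. Otherwise some $z\in C'$ is not a destination, since $f$ is not injective. Permute the pile destined for $\mathbf 1$ to $z$ and the others to their destinations, and finish with $z\to\mathbf 1$. ∎

**Ordering subformulas.** We use essentially the labelled list of subformulas with which Galimullin, Grosinger and Mittelmann (2026), following Kuijer, model check ATEL-D. The list $\mathrm{Sub}(\sigma,\xi)$ ends with the *entry* $(\sigma,\xi)$, which is preceded by:

- nothing, if $\xi$ is an atom;
- the lists $\mathrm{Sub}(\sigma,\xi')$ for the operands $\xi'$, if $\xi$ is Boolean or strategic;
- the lists $\mathrm{Sub}(\sigma,\varphi)$ for the preconditions $\varphi$ of $\pi$, followed by $\mathrm{Sub}(\sigma[\pi]^\pm,\psi)$, if $\xi=[\pi]^\pm\psi$.

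Write $\mathrm{Sub}(\chi)$ when $\sigma$ is empty. An entry $(\sigma,\xi)$ is true at a state $v$ of $\mathcal G$ if $\mathcal G^\sigma,v\models\xi$. In $\mathrm{Sub}(\chi)$, all preconditions of the updates in $\sigma$ are listed, under the appropriate prefixes of $\sigma$, before $(\sigma,\xi)$. This gives a fourth fact.

**(F4) Dependence.** For an entry $(\sigma,\xi)$, the repertoire of $v$ in $\mathcal G^\sigma$ is a fixed function of $d(v)$ and the values of earlier entries at $v$. If $\xi$ is not strategic, the value of the entry at $v$ is a fixed function of these data and $\ell(v)$.

**Trees.** We define a class of rooted models called *trees*. There are two leaves. Each has a single state with repertoire $\mathbf 1$, and their labels are $\emptyset$ and $\{p\}$. Given $c\in C$ and trees $t_j$ for $j\in J$, the tree $c(t_j)_j$ has a new root with empty label and repertoire $c$. From this root, joint action $j$ leads to the root of a separate copy of $t_j$.

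Let $d(t)$ be the root repertoire of $t$. Let $T(z)$ be the least set of trees that contains $z$ and is closed under the construction $c(t_j)_j$.

With $s$ fixed, write $t^\sigma$ for $(t_{+s})^\sigma$, and $\rho_\sigma(t)\in Q^{m+s}$ for its root repertoire. By (F2), if $t=c(t_j)_j$, then $t^\sigma$ consists of a root with repertoire $\rho_\sigma(t)$ above the models $t_j^\sigma$.

The next lemma extracts from an arbitrary formula a single update sequence that actually carries out the rule.

**Lemma 2.** *Suppose that $\mathrm{Reach}_h$ is expressible with $s\ge0$ bystanders. Then there are a tree $z$ and an update sequence $\sigma$ such that*

$$\rho_\sigma\big(c(t_j)_j\big)\big|_{Ag}=h\big(c,(d(t_j))_j\big)$$

*for all $c\in C$ and all choices of $t_j\in T(z)$.*

*Proof.* Let $\chi$ express the property, and let $L$ be the length of $\mathrm{Sub}(\chi)$. Entries are evaluated at roots, with the bystanders added. Let $r(t)\in\{0,1\}$ be the value of $\mathrm{Reach}_h$ at the root of $t$. Then

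$$r\big(c(t_j)_j\big)=\max\big\{r(t_k):k\in\mathrm{box}\big(h(c,(d(t_j))_j)\big)\big\}.\tag{1}$$

Write $t\equiv_it'$ if $d(t)=d(t')$ and the trees agree on the first $i$ entries.

*Claim.* If $t_j\equiv_it'_j$ for all $j$, then $c(t_j)_j\equiv_ic(t'_j)_j$. If $i<L$, these two trees also agree on entry $i+1$, unless its formula is an until or release formula.

We prove the claim by induction along the list. The new roots have the same label and repertoire. By (F4), they have the same updated repertoire for the current entry, and they agree on that entry if it is not strategic. A next-time entry depends in addition on an earlier entry at the children. By (F1), an until or release entry depends in addition on earlier entries at the root and on the entry itself at the children. The children agree on the latter whenever its position is at most $i$. This proves the claim.

Call $(t,t')$ an *$i$-pair* if $t\equiv_it'$, $r(t)=0$ and $r(t')=1$. The leaves form a $0$-pair. There is no $L$-pair, because the last entry is $\chi$. Choose the greatest $i$ for which an $i$-pair $(z,z')$ exists, and let $(\sigma,\xi)$ be entry $i+1$. Then

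$$(\sigma,\xi)\text{ distinguishes the two members of every }i\text{-pair}.\tag{2}$$

By (1) and the claim, if every $(t_j,t'_j)$ is an $i$-pair, then so is $(c(t_j)_j,c(t'_j)_j)$. This has two consequences. Every $t\in T(z)$ has a partner $t'$ such that $(t,t')$ is an $i$-pair. Also, by (2) and the second part of the claim, $\xi$ is an until or release formula. Let $A$ be its coalition.

Fix $t=c(t_j)_j$ with all $t_j\in T(z)$, and put

$$x=h(c,(d(t_j))_j),\qquad y=\rho_\sigma(t)|_{Ag}.$$

For $Z\subseteq J$, obtain $t_Z$ from $t$ by replacing $t_j$ with its partner for every $j\in Z$. All the trees $t_Z$ are $\equiv_i$-equivalent. Hence they share the repertoire $\rho_\sigma(t)$, by (F4), and they agree on the two operands of $\xi$ after $\sigma$. Let $g(Z)$ be the value of $(\sigma,\xi)$ on $t_Z$. We compute in two ways the set of coordinates on which the Boolean function $g$ depends.

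By (1), $r(t_Z)=1$ exactly when $Z$ meets $\mathrm{box}(x)$, so both values occur. By (2), $r(t_Z)\neq r(t_{Z'})$ implies $g(Z)\ne g(Z')$. Thus $g$ is the function $Z\mapsto r(t_Z)$ or its negation. It depends on exactly the coordinates in $\mathrm{box}(x)$.

In particular, $g$ is not constant. By (F1), $g(Z)$ must then be the value of $\langle\!\langle A\rangle\!\rangle\mathbf X\xi$ at the root of $t_Z^\sigma$. Since bystanders do not affect transitions,

$$g(Z)=\bigvee_{u\in\prod_{a\in A\cap Ag}y_a}\ \ \bigwedge_{j\in\mathrm{box}(y)\text{ extending }u}b_j(Z),$$

where $b_j(Z)$ is the value of $(\sigma,\xi)$ at child $j$. By (2), $b_j(Z)$ is either the statement $j\in Z$ or its negation. Each $j\in\mathrm{box}(y)$ occurs exactly once in this expression, and no other $j$ occurs. So $g$ depends on exactly the coordinates in $\mathrm{box}(y)$.

Therefore $\mathrm{box}(x)=\mathrm{box}(y)$, and $x=y$. ∎

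*Proof of Theorem 1.* Condition 3 implies condition 2 by (F3), with preconditions $is_c$. Condition 2 implies condition 1 through the formula $[\sigma]\langle\!\langle Ag\rangle\!\rangle\mathbf Fp$.

Assume condition 1, and take $z$ and $\sigma$ from Lemma 2 with $s=0$. Let $\sigma$ have length $l$, and let $\sigma_k$ be its prefix of length $k$. For $x\in C$, consider an unlabelled root with repertoire $x$, all of whose children are copies of $z^{\sigma_{k-1}}$. Let $g_k(x)$ be the repertoire of this root after the $k$-th update. The map $g_k$ is upward or downward, according to the sign of that update.

By (F2) and induction, $\rho_{\sigma_k}(c(z)_j)=g_k\circ\dots\circ g_1(c)$. Lemma 2 now gives $f=g_l\circ\dots\circ g_1\in\mathcal M$.

The final assertion is Lemma 1. ∎

**Corollary 1.** *Let $q\ge2$. If $f$ is a permutation of $C$ other than the identity, then $\mathrm{Reach}_f$ is expressible neither in ATL-D nor in ATEL-D. This applies to exchanging the actions of two agents.*

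*Proof.* A permutation is not collapsing, so Lemma 1 and Theorem 1 settle the case of ATL-D. For ATEL-D, consider models whose observation relations are the identity. Updates preserve these relations, all strategies are uniform, and $K_a\varphi$ is equivalent to $\varphi$. Deleting the knowledge operators and the groups of informed agents would thus turn a defining ATEL-D formula into a defining ATL-D formula. ∎

By contrast, giving the second robot a copy of the first robot's toolkit in place of her own is the collapsing map $(c_1,c_2)\mapsto(c_1,c_1)$, which is realisable.

## 3 ATL-D with Initial Availability

We now ask how much power additional memory can give, and how much memory is needed to obtain it.

### 3.1 Syntax and Semantics

**Definition 5 (ATL-DH).** The language ATL-DH extends ATL-D with atoms $had(a,\alpha)$. To evaluate a formula in $\mathcal G$, treat $had(a,\alpha)$ as a fresh proposition, true at the states $v$ with $\alpha\in d(v)_a$. Updates do not change its extension.

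**Example 2 (Toolkits, continued).** Grant both robots every action. Then remove each $\alpha$ from $r_1$ where $\neg had(r_2,\alpha)$ holds, and from $r_2$ where $\neg had(r_1,\alpha)$ holds. This performs the exchange in every model.

The following operation will characterise ATL-DH.

**Definition 6 (Guarded modalities).** Let $(\theta_c)_{c\in C}$ be properties that partition the states of every model. Let $\psi_1,\psi_2$ be properties, and let $O$ be a strategic operator with coalition contained in $Ag$.

The associated *guarded modality* is evaluated as follows. Compute the extensions of all $\theta_c,\psi_1,\psi_2$ in the given model. Give each $\theta_c$-state repertoire $c$. Then evaluate $O(\psi_1,\psi_2)$ using the extensions already computed. A next-time operator ignores $\psi_2$.

A class of properties is *closed* if it contains those defined by propositions and $has$-atoms, and is closed under Boolean operations and guarded modalities.

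### 3.2 Model Checking and Expressivity

**Lemma 3.** *Every closed class contains all properties expressible in ATL-DH, all properties expressible with any number of bystanders, and all properties $\mathrm{Reach}_h$.*

*Proof.* Let $\chi$ be an ATL-DH formula or a formula with bystanders. We show by induction along $\mathrm{Sub}(\chi)$ that the property of $(\mathcal G,v)$ defined by each entry is in the class.

The $had$-atoms are determined by $d(v)$, and the initial actions of bystanders are constant. So, by (F4), a non-strategic entry is a Boolean combination of atoms and earlier entries. For a strategic entry $(\sigma,\xi)$, the same is true of the property $\theta_c$ that the agents of $Ag$ have repertoire $c$ after $\sigma$. The operands of $\xi$ are earlier entries. After deleting any bystanders from its coalition, the entry is therefore a guarded modality.

For the last assertion, the property $d(o(v,j))=c$ is a guarded modality: enable only $j$ everywhere, and apply a next-time operator to $is_c$. The property that $h$ assigns a given repertoire to $v$ is a Boolean combination of these properties and $has$-atoms. One more guarded modality gives $\mathrm{Reach}_h$. ∎

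**Theorem 2.** *Model checking ATL-DH is P-complete. For $m\ge1$ and $q\ge2$, ATL-DH is strictly more expressive than ATL-D. A property is expressible in ATL-DH if and only if it is expressible with some number of bystanders.*

*Proof.* Adding the $had$-labels reduces model checking to that of ATL-D, which is a P-complete fragment (Galimullin, Grosinger and Mittelmann 2026, Theorem 5).

Let $\mathit{Reset}$ grant every action and then remove each $\alpha$ from each $a$ where $\neg had(a,\alpha)$ holds. After any updates, $[\mathit{Reset}]\varphi$ has the extension that $\varphi$ had initially. To express a guarded modality, raise all states to $\mathbf 1$, lower the $[\mathit{Reset}]\theta_c$-states to $c$, and evaluate $O([\mathit{Reset}]\psi_1,[\mathit{Reset}]\psi_2)$.

The ATL-DH properties thus form a closed class. By Lemma 3, it contains everything expressible with bystanders. It also contains every $\mathrm{Reach}_f$, so strictness follows from Corollary 1.

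Conversely, take one bystander $b_a$ for each agent $a$. Begin by removing each $\alpha$ from $b_a$ where $\neg has(a,\alpha)$ holds. Then replace $had(a,\alpha)$ by $has(b_a,\alpha)$ throughout the formula. ∎

### 3.3 The Number of Bystanders

**Definition 7 (Bystander number).** Let $s(m,q)$ be the least $s$ such that every ATL-DH property is expressible with $s$ bystanders.

Unused bystanders do no harm. By Theorem 2, $s(m,q)$ is therefore also the point after which further bystanders add nothing to ATL-D. Put

$$E=3^q-2^q,\qquad\gamma_q=2\log_E(2^q-1)-1.$$

The number $E$ counts the pairs $x\subseteq y$ in $Q$. Hence $Q^n$ has exactly $E^n$ pairs $x\le y$.

**Theorem 3.** *For all $m\ge1$ and $q\ge2$,*

$$\lceil\gamma_qm\rceil\ \le\ s(m,q)\ \le\ \big\lceil\gamma_qm+2\log_E(300mq)\big\rceil.$$

For the lower bound, we look at the first update that forgets a difference between two repertoires. Until that update, a parent state still remembers its own repertoire. Immediately after it, the parent must hold everything it needed to learn from that difference among its children.

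*Proof of the lower bound.* We have $\gamma_q>0$ because $E<|Q|^2$, and $\gamma_q\le1/2$ by Lemma 5 in the Technical Appendix. For $m\le2$, the bound thus says $s(m,q)\ge1$, which follows from Theorem 2.

Let $m\ge3$. Then $|J|=q^m\ge mq+1$, so we can choose distinct joint actions $j_*$ and $j_{a,\alpha}$, for $a\in Ag$ and $\alpha\in Ac$. Define a rule by

$$h\big(c,(c_j)_j\big)_a=\{\alpha:c_{j_{a,\alpha}}=c_{j_*}\},$$

with value $Ac$ when this set is empty. It has two features.

- **(H1)** Its value does not depend on $c$.
- **(H2)** For any distinct $c',c''\in C$, every $e\in C$ is its value on some tuple in $\{c',c''\}^J$. Indeed, put $c'$ at $j_*$ and at each $j_{a,\alpha}$ with $\alpha\in e_a$, and put $c''$ elsewhere.

The property $\mathrm{Reach}_h$ is expressible in ATL-DH. Suppose that it is expressible with $s$ bystanders. We prove $s\ge\gamma_qm$, and may assume $s<m$. Take $z$ and $\sigma$ from Lemma 2. Let $\sigma_k$ be the prefix of length $k$, and write $\rho_k$ for $\rho_{\sigma_k}$.

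Call $c(t_j)_j$ and $c'(t_j)_j$ *twins* if $c\ne c'$ and all $t_j\in T(z)$. Twins $u,u'$ *collide at time $k$* if $\rho_k(u)=\rho_k(u')$. In that case $u^{\sigma_k}$ and $u'^{\sigma_k}$ are isomorphic, by (F2).

No twins collide at time $0$. At the end of $\sigma$, the $|Q|^m$ trees $c(z)_j$ have root repertoires that agree on $Ag$, by Lemma 2 and (H1). There are only $|Q|^s<|Q|^m$ such repertoires, so some twins collide. Let $k\ge1$ be the earliest time at which any twins collide, and let $u,u'$ be such twins.

By (H2), for each $e\in C$ we can choose children $u^e_j\in\{u,u'\}$ on whose root repertoires $h$ takes the value $e$. For $c,e\in C$, put $t_{c,e}=c(u^e_j)_j$. We claim that the map

$$(c,e)\longmapsto\big(\rho_{k-1}(t_{c,e}),\ \rho_k(t_{c,e})\big)\tag{3}$$

is injective.

Suppose that $(c,e)$ and $(c',e')$ have the same image. After $k$ updates, all children of the two trees are isomorphic and their roots have the same repertoire. The two updated trees are therefore isomorphic, and remain so until the end of $\sigma$. Lemma 2 gives $e=e'$. If $c\neq c'$, the two trees are twins colliding at time $k-1$, contrary to the choice of $k$. This proves the claim.

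If the $k$-th update grants actions, every pair $(x,y)$ in the image of (3) satisfies $x\le y$. If it removes actions, every such pair satisfies $y\le x$. In either case,

$$(2^q-1)^{2m}\le E^{m+s},$$

which is equivalent to $s\ge\gamma_qm$. ∎

For the upper bound, we need a code that uses the comparable pairs almost without waste. The Technical Appendix proves the following lemma by random colouring.

**Lemma 4.** *Let $n,N\ge2$ satisfy $E^{n/2}>48N\ln N$, and let $P'=Q^n\setminus\{\mathbf 1\}$. There are maps $\kappa,\lambda:P'\to\{1,\dots,N\}$ such that every pair of colours equals $(\kappa(x),\lambda(y))$ for some $x\le y$ in $P'$.*

*Proof of the upper bound.* Let $s$ be the stated upper bound, and put $n=m+s$. By Lemma 3, it suffices to show that the properties expressible with $s$ bystanders form a closed class. Only guarded modalities require an argument. Fix one whose ingredients $\theta_c,\psi_1,\psi_2$ are expressible with $s$ bystanders, and let $O$ be its operator.

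Let $W=C\times\{0,1\}^2$. For a state $v$ of $\mathcal G$, let $w(v)\in W$ consist of the repertoire prescribed for $v$ and the values of $\psi_1,\psi_2$ at $v$. For each $(c,w)\in C\times W$, there is a formula $\eta_{c,w}$ that holds in $\mathcal G_{+s}$ exactly where $d(v)=c$ and $w(v)=w$.

*The code.* Put $N=|W|=4|Q|^m$. Since $N\le2^{2mq}$, the choice of $s$ gives

$$E^{n/2}\ge300mq\,|Q|^m=75mq\,N>48N\ln N.$$

Apply Lemma 4, identify the colours with $W$, and compose the first map with a surjection onto $C$. We obtain maps $\kappa:P'\to C$ and $\lambda:P'\to W$, and elements $x_{c,w}\le y_{c,w}$ of $P'$, such that

$$\kappa(x_{c,w})=c,\qquad\lambda(y_{c,w})=w.$$

Extend both maps to $\mathbf 1$ by copying their values at some element of $P'$.

As $\lambda$ is onto, $|Q|^s\ge4$. Fix an injection $\iota:\{0,1\}^2\to Q^s$, and put $\mathrm{enc}(c,b_1,b_2)=(c,\iota(b_1,b_2))\in Q^n$. Fix also some $w_0\in W$. Define three reassignments of $Q^n=C\times Q^s$:

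$$
\begin{aligned}
\mathit{In}(c,x)&=x_{c,w_0},\\
\mathit{Back}(x)&=(\kappa(x),Ac,\dots,Ac),\\
\mathit{Out}(y)&=\mathrm{enc}(\lambda(y)).
\end{aligned}
$$

The first ignores the $s\ge1$ bystanders, and the other two identify $\mathbf 1$ with a smaller element. All three are therefore collapsing. Since $n\ge2$, Theorem 1 for $n$ agents realises them by update sequences, which we denote by the same names.

*The updates.* An *encoding of $\mathcal G$* is a model with the states, labels and transitions of $\mathcal G_{+s}$, in which each state $v$ has a repertoire $x\in P'$ with $\kappa(x)=d(v)$. Applying $\mathit{Back}$ to an encoding gives $\mathcal G_{+s}$. Hence, in every encoding, the formula

$$\eta'_{c,w}=[\mathit{Back}]\eta_{c,w}$$

holds exactly where $d(v)=c$ and $w(v)=w$. Starting from $\mathcal G_{+s}$, perform the following updates.

1. Apply $\mathit{In}$. The result is an encoding.
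2. For each pair $(c,w)$ in turn, raise the $\eta'_{c,w}$-states to $\mathbf 1$, and then lower the $is_{\mathbf 1}$-states to $x_{c,w}$. No state of an encoding has repertoire $\mathbf 1$, so both updates affect the same states. Each round again produces an encoding. After the last round, every state $v$ has repertoire $x_{d(v),w(v)}$.
3. In a single granting update, raise the $\eta'_{c,w}$-states to $y_{c,w}$, for all $(c,w)$ at once. This is possible by (F3), since $x_{c,w}\le y_{c,w}$.
4. Apply $\mathit{Out}$.

This sequence $\sigma$ does not depend on $\mathcal G$, and it leaves each state $v$ with repertoire $\mathrm{enc}(w(v))$. The agents of $Ag$ now have their prescribed actions. The original values of $\psi_1,\psi_2$ are given by Boolean combinations $\delta_1,\delta_2$ of the bystanders' $has$-atoms. Thus $[\sigma]O(\delta_1,\delta_2)$ expresses the guarded modality. ∎

**Corollary 2.** *As $m\to\infty$, we have $s(m,q)=\gamma_qm+O(\log m)$, uniformly in $q\ge2$. For each $m\ge1$, all sufficiently large $q$ satisfy*

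$$s(m,q)=\lceil(\log_34-1)\,m\rceil.$$

*Proof.* The first assertion holds because $E\ge5$ and $\log_E(300q)$ is bounded. For fixed $m$, both expressions inside the ceilings in Theorem 3 tend to $(\log_34-1)m$ as $q\to\infty$. This limit is irrational, so both ceilings eventually equal its ceiling. ∎

For example, with sufficiently many actions, one bystander is enough for three agents but not for four.

## 4 Related Work and Discussion

**Dynamic Strategic Logics.** The closest work is that of Galimullin, Grosinger and Mittelmann (2026), whose expressivity theorems separate ATL-D from ATL and from its two one-sign fragments. Our lower bounds concern the full language, and we know of no published result of this kind. Related update mechanisms include the social laws of Galimullin and Kuijer (2024) and the logic of Galimullin et al. (2025), which can change propositions and transitions at named states. The atoms $had(a,\alpha)$ are an instance of the familiar actuality operator (Crossley and Humberstone 1977).

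**Trees and Transformations.** Lemma 2 treats a formula as a cascade of simple computations on trees. This viewpoint underlies the algebraic non-definability proofs of Bojańczyk, Straubing and Walukiewicz (2012). Here we use it to extract an update sequence, whose memory requirements can then be counted. Lemma 1 is a variant of classical facts about products of idempotent maps (Howie 1966) and sliding puzzles (Wilson 1974). East, Gadouleau and Mitchell (2017) study semigroups generated by such moves in general.

**Write-Once Memories.** Rivest and Shamir (1982) introduced codes for rewriting a memory whose cells can only increase. With two writes to binary cells, the optimal total rate is $\log_23$ (Heegard 1985). Fu and Vinck (1999) treat cells with arbitrary acyclic transition graphs. Our quantity $\log_2E$ is the corresponding two-write rate for cells in $Q$. Lemma 4 is a zero-error form of the standard random binning argument (El Gamal and van der Meulen 1981). We claim no new coding technique. The contribution is that this rate governs the expressivity of a logic in which updates of both signs may be used arbitrarily often.

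**A Note on Semantics.** The linear cost is caused by the requirement that simultaneous updates share a sign. Suppose a *mixed* update could grant some actions and remove others, with all preconditions evaluated beforehand. Every reassignment would then be a single update, so Corollary 1 shows that mixed updates strictly increase expressivity. Moreover, two bystanders would suffice for all of ATL-DH, for every $m$. One mixed update could install the repertoires of a guarded modality while recording its two operands in the bystanders, and Lemma 3 would apply.

**Discussion.** Our results concern formulas that must be correct over all models. In one fixed model with named states, two updates can install any availability function. Our upper bound also makes no attempt to keep formulas short, and the trade-off between bystanders and formula size remains to be studied.

Two further questions are whether the logarithmic term in Theorem 3 is necessary for fixed $q$, and what happens under imperfect information. The lower bound transfers to ATEL-D by the argument of Corollary 1. The upper-bound construction does not transfer directly, since recoding an agent's actions also tells her the truth values of the preconditions used.

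## Technical Appendix

For $x\in Q$, the number of elements of $Q$ containing $x$ is $\mathrm{up}(x)=2^{q-|x|}$. The number contained in $x$ is $\mathrm{down}(x)=2^{|x|}-1$.

**Lemma 5.** *For $q\ge2$, both $\sum_{x\in Q}\mathrm{up}(x)^2$ and $\sum_{x\in Q}\mathrm{down}(x)^2$ are at most $E^{3/2}$. Moreover, $\gamma_q\le1/2$ and $|Q|/E\le3/5$.*

*Proof.* By the binomial theorem, the two sums are $5^q-4^q$ and

$$K=5^q-2\cdot3^q+2^q.$$

Convexity gives $4^q+2^q\ge2\cdot3^q$, so the first sum is at most $K$. For small $q$, the inequality $K^2\le E^3$ is checked directly:

| $q$ | $K$ | $E$ | $K^2$ | $E^3$ |
|---|---|---|---|---|
| 2 | 11 | 5 | 121 | 125 |
| 3 | 79 | 19 | 6241 | 6859 |
| 4 | 479 | 65 | 229441 | 274625 |
| 5 | 2671 | 211 | 7134241 | 9393931 |

For $q\ge6$, we have $E\ge0.9\cdot3^q$ and $(27/25)^q>1.5$. Hence $E^3\ge0.729\cdot27^q>25^q\ge K^2$.

The term $x=Ac$ of the second sum shows that $|Q|^2\le K\le E^{3/2}$, so $\gamma_q\le1/2$. Counting the pairs $(x,x)$ and $(x,Ac)$ gives $E\ge2|Q|-1$. Since $|Q|\ge3$, this yields $|Q|/E\le3/5$. ∎

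We use the following case of Janson's inequality (Janson, Łuczak and Ruciński 2000, Theorem 2.14). Select the vertices of a finite graph independently at random. Let $X$ count the edges with both ends selected, and let $\mu=\mathbb EX>0$. Let $\bar\Delta$ be the sum, over all ordered pairs of intersecting edges, including equal ones, of the probability that all their ends are selected. Then

$$\Pr[X=0]\le\exp\big(-\mu^2/(2\bar\Delta)\big).$$

*Proof of Lemma 4.* Form a bipartite graph on two copies of $P'$, joining $x$ on the left to $y$ on the right when $x\le y$. The omitted comparable pairs of $Q^n$ are exactly those with $y=\mathbf 1$. The graph therefore has $E^n-|Q|^n$ edges. This is at least $E^n/2$, by Lemma 5 and $n\ge2$.

In $Q^n$, the numbers of elements above and below a given element are products over coordinates. By Lemma 5, the sum of squared degrees on either side of the graph is thus at most $E^{3n/2}$.

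Choose all values of $\kappa$ and $\lambda$ independently and uniformly. Fix a pair of colours $(i,i')$. Select a left vertex $x$ if $\kappa(x)=i$, and a right vertex $y$ if $\lambda(y)=i'$. Each vertex is selected independently with probability $1/N$.

Put $\nu=E^{n/2}/N$, so that $\nu>48\ln N>1$. Then $\nu^2/2\le\mu\le\nu^2$. Two distinct intersecting edges have three ends in total, so

$$\bar\Delta\le\mu+\frac{2E^{3n/2}}{N^3}\le\nu^2+2\nu^3\le3\nu^3.$$

By Janson's inequality, the probability that no edge has colours $(i,i')$ is at most

$$\exp\left(-\frac{\nu^4/4}{6\nu^3}\right)=\exp(-\nu/24)<N^{-2}.$$

A union bound over the $N^2$ pairs of colours shows that some choice of $\kappa$ and $\lambda$ realises them all. ∎
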